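# The Square-Root Law: Optimal Per-Example Zeroth-Order Fine-Tuning in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A zeroth-order (ZO) optimizer can give every training example its own perturbation. We determine how much any such optimizer can achieve on a linearized model of large dimension. Fix any labels and any Gram matrix $K$ of $n$ per-example gradients, with diagonal at most one and smallest eigenvalue bounded below. Let $\mu_j$ be the eigenvalues of $K/n$, and let $w_j$ be the initial loss along the $j$-th eigenvector. Up to constants, the smallest loss attainable with $Q\le cn^2$ forward passes on uniformly sampled examples is
$$\sum_j \frac{w_j}{1+Q\mu_j^2}.$$
Backpropagation reaches this loss with $\sqrt Q$ single-example gradients. The lower bound allows exact arithmetic, unlimited memory and adaptive query points. It is attained by the canonical estimator of GRZO with decaying step size and weight decay. We also determine the optimum when a mini-batch shares one direction, and when the optimizer chooses its examples. As consequences, forward-only training halves power-law scaling exponents, and fitting $n$ orthogonal examples takes $\Theta(n)$ epochs.

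## 1 Introduction

Forward-only fine-tuning avoids the memory cost of backpropagation. MeZO (Malladi et al., 2023a) evaluates a mini-batch along one random direction per step. GRZO (Tan et al., 2026) draws a separate direction for each of the $B$ examples. Its authors show that this reduces the variance of a step by about $B_{\rm eff}=\bar cB+1-\bar c$, where $\bar c$ is the mean cosine between per-example gradients.

This changes the unit of cost to one evaluation of one example, at a point chosen for that example. An epoch may now explore $n$ directions, so lower bounds that count directions say little. Nor does a one-step variance calculation decide what a whole run can do, since later queries might cancel earlier noise. We ask: *on a given task, what is the smallest loss that any algorithm can reach with $Q$ per-example forward passes?*

We answer this in the kernel regime, where predictions are linear in the parameters. Our contributions are:

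- **Lower bounds for every task.** For each Gram matrix with an eigenvalue floor and each label vector, we bound the loss of all adaptive algorithms. The main step shows that $o(n^2)$ queries cannot cancel the noise in the output.
- **Matching algorithms.** With a schedule that uses no knowledge of the task, per-example directions are optimal under uniform sampling. MeZO is optimal among shared-direction methods. Per-example directions multiply the budget of the $j$-th eigendirection by $1+B\mu_j$.
- **The price of omitting the backward pass.** The optimal loss after $Q$ forward passes has the same order as that of SGD after $\sqrt Q$ gradients. With free choice of examples, an $\ell_1$ quantity governs both regression and classification.

## 2 Background and Related Work

### 2.1 Zeroth-Order Complexity

Classical rates are worst-case and grow with dimension (Duchi et al., 2015). Curvature conditions give dimension-free upper bounds (Yue et al., 2023; Malladi et al., 2023a). H. Zhang et al. (2026) prove worst-case lower bounds that allow samples to be reused. They track a Gaussian posterior under adaptive projections, as we do. Our bounds hold for each prescribed kernel and label vector.

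### 2.2 The Kernel View of Fine-Tuning

Malladi et al. (2023b) give evidence that prompted fine-tuning is often described by a linearized model. C. Zhang et al. (2026) and Li et al. (2026) study the kernel dynamics of particular ZO estimators. Eigenvalue floors arise for high-dimensional inner-product kernels (El Karoui, 2010) and tangent kernels (Nguyen et al., 2021).

### 2.3 Linear Systems Without the Transpose

Rabin (1972) showed that solving an $n\times n$ system exactly takes about $n^2/2$ scalar products with its rows. Dereziński et al. (2026) showed that randomized algorithms need $\Omega(n)$ whole products $v\mapsto Xv$ for constant accuracy, even when $X$ is orthogonal. These are the closest lower bounds to ours. A whole product applies the same vector to every row. We let every row see different vectors, and obtain the loss at every budget below order $n^2$.

## 3 Method

### 3.1 Per-Example Forward Passes

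Example $i\in[n]$ has an unknown feature vector $x_i\in\mathbb R^d$ and a known target $y_i$. In fine-tuning, $x_i$ is the gradient of the model output at the pretrained weights, and $\theta$ is the displacement from those weights. Let $X$ have rows $x_i$, and set
$$L(\theta)=\tfrac1n\|X\theta-y\|^2,\qquad K=XX^\top,\qquad K_{ii}\le1 .$$
The eigenvalues $\mu_1\ge\dots\ge\mu_n$ of $K/n$ sum to at most one. Let $nw_j$ be the squared coefficient of $y$ along the $j$-th unit eigenvector, so that $\sum_jw_j=L(0)$.

A *forward pass* takes a pair $(i,v)$ and returns $\langle x_i,v\rangle$ exactly. This determines any loss of the prediction, differentiable or not. An algorithm knows $K$ and $y$, makes $Q\ge1$ passes, and outputs any $\theta\in\mathbb R^d$. It may be randomized and adaptive. Its rules are measurable and defined for every sequence of answers. We consider three classes.

- **Free selection.** There is no further restriction.
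- **Uniform sampling.** The indices $i_1,\dots,i_Q$ are drawn in advance, and each is marginally uniform. This allows mini-batches, repeated evaluation of a batch and reshuffled epochs. The query points are unrestricted.
- **Shared directions.** Sampling is uniform, and the query points span at most $T$ dimensions. The span may be built adaptively. An example is $T$ steps of MeZO.

For these classes, write $\mathcal E_{\rm free}(Q)$, $\mathcal E_{\rm unif}(Q)$ and $\mathcal E_{\rm sh}(Q,T)$ for
$$\inf_{\text{algorithms}}\ \sup_{X\in\mathbb R^{n\times d}:\,XX^\top=K}\ \mathbb E\,L(\theta).$$
Only the orientation of the features in parameter space is chosen adversarially.

### 3.2 The Estimator and Its Schedule

Let $\ell_i(\theta)=\frac12(\langle x_i,\theta\rangle-y_i)^2$. At step $t$, draw independent uniform indices $i_1,\dots,i_B$ and fresh directions $z_1,\dots,z_B$. The canonical estimator of Tan et al. (2026) is
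$$\hat g_t=\frac1{2\sigma B}\sum_{b=1}^B\big[\ell_{i_b}(\theta_t+\sigma z_b)-\ell_{i_b}(\theta_t-\sigma z_b)\big]z_b .$$
The directions are either independent (*per-example*) or all equal (*shared*). They satisfy
$$\mathbb E zz^\top=I,\qquad \mathbb E\langle v,z\rangle^4\le9\|v\|^4 .\tag{1}$$
Gaussian and Rademacher directions qualify. So do the Flipout directions of GRZO (Wen et al., 2018), conditionally on their Rademacher base. Starting at $\theta_0=0$, update
$$\theta_{t+1}=\Big(1-\frac2{t+4}\Big)\theta_t-\eta_t\hat g_t,\qquad \eta_t=\frac1{10}\min\Big\{1,\sqrt{\frac B{t+4}}\Big\}.\tag{2}$$
Following a regularization path by decaying weight decay is an idea from online kernel learning (Tarrès and Yao, 2014).

Our first-order reference, called *SGD* below, runs (2) with $\eta_t=1/10$ and the exact gradient of one uniform example. Its output $\bar\theta_T$ averages $\theta_0,\dots,\theta_{T-1}$ with weights proportional to $(t+3)^2(t+4)^2$.

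## 4 Theoretical Analysis

Define three benchmarks, with minima over $\alpha\in\mathbb R^n$:
$$\begin{aligned}
R(Q)&=\min_\alpha\Big\{\frac{\|K\alpha-y\|^2}n+\frac{n\|\alpha\|^2}Q\Big\}=\sum_j\frac{w_j}{1+Q\mu_j^2},\\
R_{\rm sh}(Q,T)&=\min_\alpha\Big\{\frac{\|K\alpha-y\|^2}n+\frac{n\|\alpha\|^2}Q+\frac{\alpha^\top K\alpha}T\Big\}=\sum_j\frac{w_j}{1+\frac{Q\mu_j^2}{1+Q\mu_j/T}},\\
R_1(Q)&=\min_\alpha\Big\{\frac{\|K\alpha-y\|^2}n+\frac{\|\alpha\|_1^2}Q\Big\}.
\end{aligned}$$
The closed forms follow by diagonalizing $K$. Proofs of the theorems are in Appendices A–C.

**Theorem 1 (Lower Bound).** *For each $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds. Suppose $K\succeq\lambda I$ and $Q+n\le c\lambda n^2$. Then for every $y$ and all $d\ge d_0(n,\varepsilon)$,*
$$\begin{aligned}
\mathcal E_{\rm unif}(Q)&\ge(1-\varepsilon)\,R(Q/\lambda^2),\\
\mathcal E_{\rm sh}(Q,T)&\ge(1-\varepsilon)\,R_{\rm sh}(2Q/\lambda^2,\,2T/\lambda),\\
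\mathcal E_{\rm free}(Q)&\ge(1-\varepsilon)\,R_1(Q/\lambda^2).
\end{aligned}$$
*If $X$ instead has independent $\mathcal N(0,K/d)$ columns, the same bounds hold for the expected loss in every dimension $d$.*

**Theorem 2 (Upper Bound).** *There is an absolute constant $C$ such that, for every $d$, $y$ and $X$ with $K_{ii}\le1$:*

1. *For $T\ge B$, update (2) with per-example directions has $\mathbb EL(\theta_T)\le C\,R(BT)$.*
2. *For $T\ge B$, update (2) with shared directions has $\mathbb EL(\theta_T)\le C\,R_{\rm sh}(BT,T)$.*
3. *SGD has $\frac12R(T^2)\le\mathbb EL(\bar\theta_T)\le C\,R(T^2)$.*
4. *$\mathcal E_{\rm free}(Q)\le R_1\big(Q/(1+2\mu_1)\big)$.*

Multiplying the arguments of a benchmark by $s\ge1$ decreases it by at most a factor $s$. The two theorems therefore match.

**Corollary 3 (Square-Root Law).** *Under the hypotheses of Theorem 1 with $\varepsilon=1/2$, let $Q=2BT$ and $T\ge B$. Up to factors $O(\lambda^{-2})$,*
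$$\mathcal E_{\rm unif}(Q)\asymp R(Q)\asymp\mathbb EL\big(\bar\theta_{\lceil\sqrt Q\rceil}\big),\qquad \mathcal E_{\rm sh}(Q,T)\asymp R_{\rm sh}(Q,T),\qquad \mathcal E_{\rm free}(Q)\asymp R_1(Q).$$

**Where the square comes from.** Write the mean prediction of an algorithm as $K\alpha$. Under uniform sampling, producing this signal forces a large output norm: suitably scaled, $\mathbb E\|\theta\|^2\ge\lambda n\|\alpha\|^2/Q$ (Lemma 2). An output of that norm carries prediction noise of variance nearly $\lambda\,\mathbb E\|\theta\|^2$ or more. The main work is to show that adaptivity cannot remove this noise (Lemma 4). A net over the explored directions does not suffice, since they may span far more than $n$ dimensions.

**Comparison with MeZO.** At equal $B$ and $T$, the two optima are
$$\sum_j\frac{w_j}{1+BT\mu_j^2}\qquad\text{and}\qquad\sum_j\frac{w_j}{1+BT\mu_j^2/(1+B\mu_j)} .$$
Thus the effective batch size depends on the eigenvalue: $B_{\rm eff}(\mu)=1+B\mu$. If all feature vectors have unit norm and pairwise cosine $\bar c$, then $\mu_1\approx\bar c$. This recovers the GRZO formula, up to a constant, on the top eigenvector. Fewer than $B$ eigenvalues exceed $1/B$, and on all the others the gain is at most two.

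**Why the hypotheses are needed.** With $n^2$ passes, an algorithm can evaluate all examples on $n$ Gaussian directions and interpolate exactly. So the range of $Q$ has the right order for fixed $\lambda$. Some eigenvalue condition is also needed: if $K$ has rank $r$ and $y$ lies in its range, $r^2$ freely selected passes suffice.

**Classification.** Let $y_i\in\{\pm1\}$. Let $\varphi$ be convex, nonincreasing and 1-Lipschitz, with $\varphi(0)\le1$ and $\varphi(\infty)=0$. The hinge and logistic losses qualify. For $\ell>0$, put
$$\Phi(f)=\frac1n\sum_i\varphi(y_if_i),\qquad \mathcal A(\ell)=\min\{\|\alpha\|_1:\Phi(K\alpha)\le\ell\}.$$

**Theorem 4 (Classification).** *Let $K\succeq\lambda I$ with $\lambda>0$, let $\varepsilon\in(0,1)$, and allow free selection.*

1. *Any budget $Q\ge3\mathcal A(\ell)^2/\varepsilon^2$ suffices for $\mathbb E\Phi(X\theta)\le\ell+\varepsilon$.*
2. *There is $c=c(\varepsilon,\varphi)>0$ such that the following holds when $Q+n\le c\lambda n^2$ and $d$ is large enough. If an algorithm has $\mathbb E\Phi(X\theta)\le\ell$ for every $X$ with Gram matrix $K$, then $Q\ge c\lambda^2\mathcal A(\ell+\varepsilon)^2$.*

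The quantity $1/\mathcal A$ is a soft $\ell_1$ margin, the notion used for learning with similarity functions (Balcan et al., 2008).

## 5 Worked Examples

**Memorization.** Take $K=I$ and $y\in\{\pm1\}^n$. Then $R(Q)=R_1(Q)=1/(1+Q/n^2)$. Any algorithm with $o(n^2)$ passes, that is, $o(n)$ epochs, removes only an $o(1)$ fraction of the loss. One epoch of backpropagation gives the exact solution $X^\top y$. By Theorem 4, a constant reduction in logistic loss also costs $\Omega(n^2)$ passes.

**Low effective rank.** Take $K=(1-\bar c)I+\bar c\,\mathbf 1\mathbf 1^\top$ with $\bar c=0.83$, the mean cosine measured by Tan et al. (2026). The effective rank $\operatorname{tr}K/\|K\|$ is below $1.21$. Halving the loss takes $O(1)$ passes for $y=\mathbf 1$. For nonzero $y\perp\mathbf 1$ it takes $\Theta(n^2)$ uniformly sampled passes.

**Scaling laws.** Fix $\lambda$. Suppose $\mu_j\asymp j^{-a}+1/n$ and $w_j\asymp j^{-1-b}$, with $a>1$ and $0<b<2a$. Splitting the sum at $j=Q^{1/(2a)}$ gives $R(Q)\asymp Q^{-b/(2a)}$ for $Q\le n^2$. SGD has loss of order $T^{-b/a}$ for $T\le n$. The best forward-only exponent under uniform sampling is exactly half that of SGD.

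## 6 Conclusion

For linearized models with an eigenvalue floor, the kernel and labels determine the optimal forward-only loss up to constants. Under uniform sampling, per-example perturbations attain it at every batch size $B\le T$. Normalization, control variates and learned subspaces built from forward values can improve it by at most a factor $O(\lambda^{-2})$.

## Limitations

The model is exactly linear in its parameters, and we do not prove that a nonlinear network stays in this regime. Methods that read activations or otherwise know the feature orientation are outside the oracle model. We have not optimized $c$, $C$ or $d_0$. The free-selection upper bounds use knowledge of $K$. We report no experiments.

## References

- J.-Y. Audibert and O. Catoni. 2011. Robust linear least squares regression. *Annals of Statistics*.
- M.-F. Balcan, A. Blum and N. Srebro. 2008. Improved guarantees for learning via similarity functions. *COLT*.
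- L. P. Barnes, Y. Han and A. Özgür. 2020. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- M. Dereziński, E. N. Epperly and R. A. Meyer. 2026. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- P. Diaconis, M. Eaton and S. Lauritzen. 1992. Finite de Finetti theorems in linear models and multivariate analysis. *Scandinavian Journal of Statistics*.
- J. Duchi, M. Jordan, M. Wainwright and A. Wibisono. 2015. Optimal rates for zero-order convex optimization. *IEEE Transactions on Information Theory*.
- N. El Karoui. 2010. The spectrum of kernel random matrices. *Annals of Statistics*.
- Z. Li, B. Ying, Z. Liu and H. Yang. 2026. Learning dynamics of zeroth-order optimization: A kernel perspective. arXiv:2605.03373.
- S. Malladi et al. 2023a. Fine-tuning language models with just forward passes. *NeurIPS*.
- S. Malladi et al. 2023b. A kernel-based view of language model fine-tuning. *ICML*.
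- Q. Nguyen, M. Mondelli and G. Montúfar. 2021. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*.
- R. I. Oliveira. 2016. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*.
- M. O. Rabin. 1972. Solving linear equations by means of scalar products. In *Complexity of Computer Computations*.
- L. Tan et al. 2026. GRZO: Group-relative zeroth-order optimization for large language model fine-tuning. arXiv:2606.02857.
- P. Tarrès and Y. Yao. 2014. Online learning as stochastic approximation of regularization paths. *IEEE Transactions on Information Theory*.
- Y. Wen et al. 2018. Flipout: Efficient pseudo-independent weight perturbations on mini-batches. *ICLR*.
- P. Yue, L. Yang, C. Fang and Z. Lin. 2023. Zeroth-order optimization with weak dimension dependency. *COLT*.
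- C. Zhang et al. 2026. Model evolution under zeroth-order optimization: A neural tangent kernel perspective. arXiv:2603.21169.
- H. Zhang et al. 2026. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.

## A Proof of the Lower Bound

### A.1 The Gaussian Model and Its Posterior

Rescaling $X$ does not change the problem, since the query points and output can be rescaled too. We work with $X=K^{1/2}G$, where $G\in\mathbb R^{n\times d}$ has independent standard normal entries. Note that $\lambda\le1$.

Query $t$ reveals the Frobenius inner product of $G$ with $K^{1/2}e_{i_t}v_t^\top$. Apply Gram–Schmidt to these matrices to get $D_1,\dots,D_Q$, with $D_t=0$ for a redundant query. Each $D_t$ is *predictable*: it is determined by the algorithm's random seed and the earlier answers. Put
$$\xi_t=\langle D_t,G\rangle,\qquad \hat G=\sum_t\xi_tD_t .$$
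Let $\mathcal F$ be generated by the seed and all answers. Gaussian conditioning and induction on $t$ give two facts.

- Given the past, $\xi_t$ is standard normal whenever $D_t\ne0$.
- Given $\mathcal F$, the matrix $G-\hat G$ is standard Gaussian on the orthogonal complement of $\mathcal S=\operatorname{span}\{D_t\}$.

In particular $\mathbb E\exp(\|\hat G\|_F^2/4)\le2^{Q/2}$. Hence the event
$$\mathcal C=\{\|\hat G\|_F^2\le2Q+4n\}$$
has probability at least $1-e^{-n}$.

For a subspace $W\subseteq\mathbb R^n$ with projector $\Pi_W$, define
$$\Gamma_W(v)=\|\Pi_W\hat Gv\|^2+(\dim W)\|v\|^2-\sum_t\|\Pi_WD_tv\|^2 .$$
For $\mathcal F$-measurable $v$, this equals $\mathbb E[\|\Pi_WGv\|^2\mid\mathcal F]$. It increases with $W$.

Let $P_i$ project onto the span of the points queried on example $i$, and let $P$ project onto the span of all query points. Let $q_i$ be the expected number of queries to example $i$.

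**Lemma 1 (Locality).** *For $a\in\mathbb R^n$, $v\in\mathbb R^d$ and $h=K^{1/2}a$,*
$$\sum_t(a^\top D_tv)^2\le\min\Big\{\frac1\lambda\sum_ih_i^2\|P_iv\|^2,\ \|a\|^2\|Pv\|^2\Big\}.$$

*Proof.* The left side is the squared norm of the projection of $av^\top$ onto $\mathcal S$. Every element of $\mathcal S$ has the form $K^{1/2}Z$, where row $Z_i$ lies in the range of $P_i$. For such an element,
$$\langle av^\top,K^{1/2}Z\rangle=\sum_ih_i\langle Z_i,P_iv\rangle\le\|Z\|_F\Big(\sum_ih_i^2\|P_iv\|^2\Big)^{1/2}.$$
Since $\|Z\|_F\le\lambda^{-1/2}\|K^{1/2}Z\|_F$, the first bound follows. The second follows from $D_t=D_tP$ and Bessel's inequality. ∎

### A.2 The Signal Forces a Large Norm

The next lemma plays the role of Fisher-information trace bounds in communication-limited estimation (Barnes et al., 2020).

**Lemma 2 (Signal).** *Let $\theta$ be $\mathcal F$-measurable with $\nu^2=\mathbb E\|\theta\|^2<\infty$. Define $\alpha$ by $\mathbb E[X\theta]=K\alpha$. Then for every $h\in\mathbb R^n$,*
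$$\langle h,\alpha\rangle^2\le\frac{\nu^2}\lambda\sum_iq_ih_i^2 .\tag{3}$$
*In particular, $\|\alpha\|_1^2\le\nu^2Q/\lambda$. Under uniform sampling, $n\|\alpha\|^2\le\nu^2Q/\lambda$. With shared directions, also $\alpha^\top K\alpha\le\nu^2T$.*

*Proof.* Let $a=K^{-1/2}h$. Then $\langle h,\alpha\rangle=\mathbb E[a^\top G\theta]=\mathbb E[a^\top\hat G\theta]$. By Cauchy–Schwarz and orthogonality of martingale increments,
$$\langle h,\alpha\rangle^2\le\nu^2\,\mathbb E\|\hat G^\top a\|^2=\nu^2\,\mathbb E\sum_t\|D_t^\top a\|^2 .$$
Sum Lemma 1 over an orthonormal basis of $\mathbb R^d$. This bounds the last sum by $\lambda^{-1}\sum_ih_i^2\operatorname{rank}P_i$, which proves (3). It also bounds the sum by $\|a\|^2\operatorname{rank}P$. The three consequences follow from $h=\operatorname{sign}\alpha$, from $h=\alpha$ with $q_i=Q/n$, and from $h=K\alpha$, respectively. ∎

### A.3 The Noise Cannot Be Cancelled

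We first treat one fixed direction, using the standard device of completing a martingale to a Gaussian vector.

**Lemma 3 (Fixed direction).** *Let $b_t\in\mathbb R^r$ be predictable, with $b_t=0$ when $D_t=0$. Put $M=\sum_t\xi_tb_t$ and $N=[b_1,\dots,b_Q]$. For $s>0$ and $u\in(0,1)$,*
$$\Pr\big(\|N\|_{\rm op}^2\le s,\ \ \|M\|^2+sr-\|N\|_F^2\le usr\big)\le(ue^{1-u})^{r/2}.$$

*Proof.* Replace $b_t$ by zero from the first time that $\sum_{t'\le t}b_{t'}b_{t'}^\top\not\preceq sI$. This preserves predictability and changes nothing on the event in question. So we may assume $NN^\top\preceq sI$.

Let $Z=M+(sI-NN^\top)^{1/2}\zeta$, with $\zeta$ an independent standard Gaussian vector. For each $k\in\mathbb R^r$, the process
$$\exp\sum_{t'\le t}\Big(\mathrm i\,\xi_{t'}\langle k,b_{t'}\rangle+\tfrac12\langle k,b_{t'}\rangle^2\Big)$$
is a bounded martingale. Hence $\mathbb Ee^{\mathrm i\langle k,Z\rangle}=e^{-s\|k\|^2/2}$, so $Z\sim\mathcal N(0,sI_r)$.

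Now $Y=\|M\|^2+sr-\|N\|_F^2$ equals $\mathbb E[\|Z\|^2\mid\mathcal F]$. Jensen's inequality gives $\mathbb Ee^{-\tau Y}\le(1+2\tau s)^{-r/2}$ for $\tau>0$. Apply Markov's inequality with $1+2\tau s=1/u$. ∎

To handle all directions at once, we use a Gaussian change of measure. Audibert and Catoni (2011) and Oliveira (2016) use this idea for independent samples. Here the point is that a small random displacement is almost invisible to most examples.

**Lemma 4 (No cancellation).** *Fix a subspace $W$ of dimension $m\ge1$ on which $a^\top Ka\le\kappa\|a\|^2$. Let $u,\delta\in(0,1)$ satisfy*
$$u':=\frac{u+8\delta}{1-\delta}<1,\qquad Q+n\le\frac{\lambda\delta^4m^2}{8\kappa}.$$
*Then*
$$\Pr\Big(\mathcal C\text{ and }\min_{\|v\|=1}\Gamma_W(v)\le um\Big)\le4\Big(\frac{e^2n}{\delta m}\Big)^{\delta m}\big(u'e^{1-u'}\big)^{(1-\delta)m/2}.\tag{4}$$

*Proof.* **Step 1: a rare event for each fixed point.** For $H\subseteq[n]$ with $|H|\le\delta m$, let
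$$W_H=\{a\in W:(K^{1/2}a)_i=0\text{ for all }i\in H\}.$$
Its dimension $r$ lies in $[(1-\delta)m,m]$. Fix a matrix $O_H$ whose columns are an orthonormal basis of $W_H$. Define the linear maps
$$M_H(z)=O_H^\top\hat Gz,\qquad N_H(z)=O_H^\top[D_1z,\dots,D_Qz].$$
Put $s=(1+\delta)^2$. Let $\mathcal B(z)$ be the event that, for some such $H$,
$$\|N_H(z)\|_{\rm op}^2\le s\quad\text{and}\quad\|M_H(z)\|^2+sr-\|N_H(z)\|_F^2\le u'sr .$$
Lemma 3 and a union bound give, for every fixed $z\in\mathbb R^d$ of any norm,
$$\Pr(\mathcal B(z))\le p:=\Big(\frac{en}{\delta m}\Big)^{\delta m}\big(u'e^{1-u'}\big)^{(1-\delta)m/2}.$$

**Step 2: cancellation survives a random displacement.** Fix an outcome in $\mathcal C$ and a unit vector $v$ with $\Gamma_W(v)\le um$. Let $g\sim\mathcal N(0,I_d/(\delta m))$. Since $\sum_i\operatorname{rank}P_i\le Q$,
$$\mathbb E_g\Big[\|\hat Gg\|^2+\sum_i\|P_ig\|^2\Big]\le\frac{4(Q+n)}{\delta m}\le\frac{\lambda\delta^3m}{2\kappa}.$$
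With probability at least $1/2$, the bracket is at most $\lambda\delta^3m/\kappa$. We show that $\mathcal B(v+g)$ then holds.

Take $H=\{i:\|P_ig\|^2>\lambda\delta^2/\kappa\}$, which has at most $\delta m$ elements. For a unit vector $a\in W_H$, the vector $h=K^{1/2}a$ vanishes on $H$ and has $\|h\|^2\le\kappa$. The two bounds of Lemma 1 therefore give
$$\|N_H(g)\|_{\rm op}\le\delta,\qquad\|N_H(v)\|_{\rm op}\le1 .$$
So $\|N_H(v+g)\|_{\rm op}^2\le s$. Next,
$$\|M_H(v)\|^2+r-\|N_H(v)\|_F^2=\Gamma_{W_H}(v)\le um,$$
which implies $\|M_H(v)\|\le\sqrt m$. Also $\|M_H(g)\|\le\|\hat Gg\|\le\delta\sqrt m$, because $\kappa\ge\lambda$. Hence
$$\begin{aligned}
\|M_H(v+g)\|^2&\le\|M_H(v)\|^2+3\delta m,\\
sr&\le r+3\delta m,\\
\|N_H(v+g)\|_F^2&\ge\|N_H(v)\|_F^2-2\delta m .
\end{aligned}$$
Combining these,
$$\|M_H(v+g)\|^2+sr-\|N_H(v+g)\|_F^2\le(u+8\delta)m\le u'sr .$$
Thus $\Pr_g(\mathcal B(v+g))\ge1/2$.

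**Step 3: removing the adaptive center.** The likelihood ratio of $v+g$ with respect to $g$ has second moment $e^{\delta m}$. By Cauchy–Schwarz, $\Pr_g(\mathcal B(g))\ge e^{-\delta m}/4$ on every outcome considered in Step 2. On the other hand, Step 1 and Fubini's theorem give $\mathbb E\Pr_g(\mathcal B(g))\le p$. Those outcomes therefore have probability at most $4e^{\delta m}p$. ∎

### A.4 Passing to an Exact Gram Matrix

Let $O$ consist of the first $n$ rows of a Haar orthogonal $d\times d$ matrix. Then $K^{1/2}O$ has Gram matrix exactly $K$. We use the following classical fact (Diaconis et al., 1992): for fixed $n$ and $k$, the first $k$ columns of $\sqrt d\,O$ converge in total variation to a matrix of independent standard normals as $d\to\infty$.

**Lemma 5 (Transfer).** *Fix $n$ and $Q$. The total variation distance between the laws of $X\theta$ under $X=K^{1/2}G$ and under $X=\sqrt d\,K^{1/2}O$ tends to zero as $d\to\infty$, uniformly over $K$ and over algorithms.*

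*Proof.* Orthonormalize $v_1,\dots,v_Q,\theta$ in order, inserting a new orthogonal unit vector whenever a point is redundant. This gives $U=[U_1,\dots,U_{Q+1}]$. Each $U_t$ is determined by the seed and $XU_1,\dots,XU_{t-1}$.

Both laws of $X$ are invariant under right multiplication by orthogonal matrices. Given the seed and the earlier products, the law remains invariant under the orthogonal maps that fix $U_1,\dots,U_{t-1}$. By induction, $XU$ is independent of the seed and is distributed as the first $Q+1$ columns of $X$. Finally, $X\theta$ is the same function of the seed and $XU$ in both models. The quoted fact completes the proof. ∎

### A.5 Proof of Theorem 1

Assume $y\ne0$, and put $\beta=\varepsilon/8$. Let $\Lambda$ be the relevant benchmark, without the factor $1-\varepsilon$. We take $c\le1$ small in terms of $\beta$. The budget condition implies $n\ge1/c$ and $Q/\lambda^2\le n^3$.

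Since $|K_{ij}|\le1$, every $\alpha$ satisfies $L(0)\le\frac2n\|K\alpha-y\|^2+2\|\alpha\|_1^2$. Together with $\|\alpha\|_1^2\le n\|\alpha\|^2$, this gives, in all three cases,
$$L(0)\le4n^3\Lambda .\tag{5}$$

**Choosing the subspace.** Work in the Gaussian model. Let $W$ consist of the vectors $a$ such that

- $a$ lies in the span of the eigenvectors of $K$ with eigenvalue at most $1/\beta$, and
- $(K^{1/2}a)_i=0$ whenever $q_i>Q/(\beta n)$.

This subspace is deterministic. Since $\operatorname{tr}K\le n$ and $\sum_iq_i\le Q$, its dimension is $m\ge(1-2\beta)n$.

Apply Lemma 4 with $\kappa=1/\beta$ and $u=1-\beta$. We have $ue^{1-u}<1$, and $\delta\log(1/\delta)\to0$ as $\delta\to0$. So we can choose $\delta$ and $c'\in(0,1]$, depending only on $\beta$, that make (4) at most $4e^{-c'n}$. The budget condition of the lemma holds if $c\le\beta\delta^4/16$. Thus the $\mathcal F$-measurable event
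$$\mathcal G=\{\Gamma_W(v)\ge(1-3\beta)n\|v\|^2\text{ for all }v\}$$
fails with probability at most $5e^{-c'n}$.

**Combining signal and noise.** Let $\bar L=\min\{\mathbb E[L(\theta)\mid\mathcal F],L(0)\}$. Set $\theta'=\theta$ if $\mathcal G$ holds and $\mathbb E[L(\theta)\mid\mathcal F]\le L(0)$. Otherwise set $\theta'=0$. By (5), for small $c$,
$$\mathbb EL(\theta')\le\mathbb E\bar L+5e^{-c'n}L(0)\le\mathbb E\bar L+\beta\Lambda .\tag{6}$$
The moment $\nu^2=\mathbb E\|\theta'\|^2$ is finite, since $\lambda(1-3\beta)n\nu^2\le\mathbb E\|X\theta'\|^2$. Write $\mathbb E[X\theta']=K\alpha$.

For a unit vector $a\in W$, apply (3) to $h=K^{1/2}a$. If $c\le\beta^3$, this gives
$$\|\Pi_WK^{1/2}\alpha\|^2\le\frac{\nu^2Q}{\lambda\beta^2n}\le\beta n\nu^2 .$$
Since $\mathbb E[G\theta']=K^{1/2}\alpha$,
$$\mathbb E\|X\theta'-K\alpha\|^2\ge\lambda\Big(\mathbb E\,\Gamma_W(\theta')-\|\Pi_WK^{1/2}\alpha\|^2\Big)\ge(1-4\beta)\lambda n\nu^2 .$$
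Consequently,
$$\mathbb EL(\theta')\ge\tfrac1n\|K\alpha-y\|^2+(1-4\beta)\lambda\nu^2 .$$
By Lemma 2, $\lambda\nu^2$ is at least the penalty in the definition of $\Lambda$. For shared directions, this uses the average of the last two bounds of that lemma. So $\mathbb EL(\theta')\ge(1-4\beta)\Lambda$, and (6) yields
$$\mathbb EL(\theta)\ge\mathbb E\bar L\ge(1-5\beta)\Lambda .$$
This proves the Gaussian statement in every dimension.

**Truncation and transfer.** Given $\mathcal F$, the loss $L=L(\theta)$ is the squared norm of a Gaussian vector, so $\mathbb E[L^2\mid\mathcal F]\le3\,\mathbb E[L\mid\mathcal F]^2$. Put $C_0=L(0)/\beta$. For $x\ge0$ we have $\min\{x,C_0\}\ge x-x^2/(4C_0)$. Apply this to the $\mathcal F$-measurable multiple of $L$ with conditional mean $\bar L$, which is at most $L$. We obtain
$$\mathbb E[\min\{L,C_0\}\mid\mathcal F]\ge\bar L-\frac{3\bar L^2}{4C_0}\ge(1-\beta)\bar L .$$
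Hence $\mathbb E\min\{L,C_0\}\ge(1-6\beta)\Lambda$.

Choose $d_0$ so that the distance in Lemma 5 is at most $\beta^2/(4n^3)$ for all $Q\le n^2$. By (5), passing to the Haar model changes the truncated expectation by at most $\beta\Lambda$. The average loss over matrices with Gram matrix $K$ is therefore at least $(1-7\beta)\Lambda$, and so is the supremum. ∎

## B Proof of the Upper Bounds

Write $A=K/n$, $s=t+4$, $\omega=2/s$ and $S_s=\min\{s,\sqrt{Bs}\}$. Then $\eta=\eta_t=S_s/(10s)$.

The finite difference is exact for quadratics. With $r=X\theta_t-y$,
$$\hat g_t=\frac1B\sum_br_{i_b}\langle x_{i_b},z_b\rangle z_b,\qquad \mathbb E[X\hat g_t\mid\theta_t]=Ar .$$
By (1) and Cauchy–Schwarz, every $v$ satisfies
$$\tfrac1n\,\mathbb E\|\langle v,z\rangle Xz\|^2\le9\|v\|^2 .\tag{7}$$
For Flipout with a fixed sign base, $\langle v,z\rangle$ is a bilinear form in two independent sign vectors, with a coefficient matrix of Frobenius norm $\|v\|$. The fourth-moment Khintchine inequality, applied twice, verifies (1).

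### B.1 Bias

Along an eigenvector with eigenvalue $\mu$, the mean residual $y-\mathbb E[X\theta_t]$ is $\rho_t$ times its initial value, where
$$\rho_0=1,\qquad\rho_{t+1}=(1-\omega-\eta\mu)\rho_t+\omega .\tag{8}$$
Since $1-\omega-\eta\mu\ge0$, we have $\rho_t\in[0,1]$. We claim that
$$S_s\,\mu\,\rho_t\le20 .\tag{9}$$
This holds at $t=0$. If it holds at $t$, then $\omega S_s=20\eta$ gives $S_s\mu\rho_{t+1}\le20(1-2/s)$. The bound $S_{s+1}\le(1+1/s)S_s$ completes the induction.

Write $b_t=\sum_jw_j\rho_{t,j}^2$ for the squared bias.

### B.2 Variance

Let $\zeta_t=X(\theta_t-\mathbb E\theta_t)$ and $V_t=\mathbb E\|\zeta_t\|^2/n$, so that $\mathbb EL(\theta_t)=b_t+V_t$. Set $\chi=0$ for per-example directions and $\chi=1$ for shared directions. Then
$$\tfrac1n\,\mathbb E\big[\|X\hat g_t-Ar\|^2\mid\theta_t\big]\le9\Big(\frac{L(\theta_t)}B+\chi\,\frac{r^\top Ar}n\Big).$$
For $\chi=0$, apply (7) to each of the $B$ independent terms. For $\chi=1$, apply it to the mini-batch gradient, whose second moment is at most $L(\theta_t)/B+r^\top Ar/n$.

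Since $\omega\le1/2$, $\eta\le1/10$ and $A\preceq I$,
$$\big((1-\omega)I-\eta A\big)^2\preceq(1-\omega)^2I-0.9\,\eta A .\tag{10}$$
The negative term absorbs the contribution $9\eta^2\mathbb E[\zeta_t^\top A\zeta_t]/n$ of the shared direction. Also $(1-\omega)^2+9\eta^2/B\le1-2/s$. Therefore
$$V_{t+1}\le\Big(1-\frac2s\Big)V_t+\frac{0.09}{s^2}\sum_jw_j(S_s\rho_{t,j})^2\Big(\frac1B+\chi\mu_j\Big).$$

Put $p_j=(1/B+\chi\mu_j)/\mu_j^2$, with $p_j=\infty$ if $\mu_j=0$. By (9), the factor multiplying $w_j$ in the sum is at most $400p_j$. It is also at most $S_s^2/B+20S_s\le21s$. With $\Psi_s=\sum_jw_j\min\{s,p_j\}$, this gives
$$V_{t+1}\le(1-2/s)V_t+36\Psi_s/s^2 .$$
Now $V_0=0$, the sequence $\Psi_s$ is nondecreasing, and $(s-1)/s^2\le1/(s+1)$. Induction gives $V_t\le36\Psi_s/s$.

For $T\ge B$ we have $S_{T+4}^2\ge BT$, so (9) gives $\rho_{T,j}^2\le400\min\{1,p_j/T\}$. Hence
$$\mathbb EL(\theta_T)\le436\sum_jw_j\min\{1,p_j/T\}\le872\sum_j\frac{w_j}{1+T/p_j}.$$
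This proves parts 1 and 2 of Theorem 2.

### B.3 Backpropagation

For SGD, (8) and (9) hold with $S_s=s$. Let $\Delta_t=\mathbb E\|\theta_t-\mathbb E\theta_t\|^2$. The stochastic gradient has conditional second moment at most $L(\theta_t)$. Using (10) with $X^\top X/n$ in place of $A$,
$$\Delta_{t+1}\le(1-2/s)^2\Delta_t-0.08\,V_t+0.01\,b_t .$$
The averaging weights $c_s=s^2(s-1)^2$ satisfy $c_s(1-2/s)^2=c_{s-1}$. Multiplying by $c_s$ and summing over $0\le t<T$ gives $\sum c_sV_t\le\frac18\sum c_sb_t$.

Chebyshev's sum inequality gives $\sum c_ss^{-2}\le3T^{-2}\sum c_s$. By convexity and (9),
$$\mathbb EL(\bar\theta_T)\le\frac98\sum_jw_j\min\Big\{1,\frac{1200}{T^2\mu_j^2}\Big\}\le2700\,R(T^2).$$

For the reverse bound, (8) writes $\rho_{t+1}$ as a convex combination of $\rho_t$ and $1/(1+s\mu/20)$. Thus $\rho_t\ge1/(1+T\mu)$ for all $t<T$. The squared bias of $\bar\theta_T$ is then at least $\sum_jw_j/(1+T\mu_j)^2\ge\frac12R(T^2)$. This proves part 3.

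### B.4 Free Selection

We use Maurey's sampling argument. For $\alpha=0$, output zero. Otherwise draw independent indices with $\Pr(i_t=i)=|\alpha_i|/\|\alpha\|_1$ and independent $z_t\sim\mathcal N(0,I_d)$. Output
$$\theta=\frac{\|\alpha\|_1}Q\sum_{t=1}^Q\operatorname{sign}(\alpha_{i_t})\,\langle x_{i_t},z_t\rangle\,z_t .$$
Then $\mathbb E[X\theta]=K\alpha$. For each $i$,
$$\frac1n\sum_k\mathbb E\big[\langle x_i,z\rangle^2\langle x_k,z\rangle^2\big]=\frac1n\sum_k(K_{ii}K_{kk}+2K_{ik}^2)\le1+2\mu_1 .$$
Hence
$$\tfrac1n\,\mathbb E\|X\theta-K\alpha\|^2\le(1+2\mu_1)\|\alpha\|_1^2/Q .\tag{11}$$
Minimizing over $\alpha$ proves part 4. ∎

## C Proof of the Classification Bounds

Part 1 of Theorem 4 follows from (11), since $\mu_1\le1$ and $|\Phi(f)-\Phi(f')|\le\|f-f'\|/\sqrt n$.

For part 2, we shrink the output to bounded norm at small cost in loss, and then apply Lemma 2. Work in the Gaussian model. Put $\beta=\varepsilon/4$, and choose $t_0>0$ with $\varphi(t_0)\le\beta$.

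**Few predictions are near zero.** For this step only, append the $n$ queries $(i,\theta)$. Then $G\theta$ is known, so $\Gamma_W(\theta)=\|\Pi_WG\theta\|^2$ for every $W$.

For $J\subseteq[n]$ with $|J|\ge\beta n$, let $W_J$ be the intersection of $\{K^{1/2}b:\operatorname{supp}b\subseteq J\}$ with the span of the eigenvectors of $K$ whose eigenvalues are at most $2/\beta$. Its dimension is at least $\beta n/2$.

Apply Lemma 4 with $\kappa=2/\beta$ and $u=\delta\le1/100$, so that $u'\le10\delta$. The bound (4) is at most $4e^{2n}(10e\delta)^{\beta n/8}$. For $\delta=\delta(\beta)$ small, this is at most $4\cdot4^{-n}$. The budget condition holds for small $c$, including the appended queries. Take a union bound over $J$. Outside an event $\mathcal D$ of probability at most $5\cdot2^{-n}\le\beta$, every such $J$ satisfies
$$\frac{\delta\beta n}2\|\theta\|^2\le\|\Pi_{W_J}G\theta\|^2\le\frac1\lambda\sum_{i\in J}\langle x_i,\theta\rangle^2 .$$
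The second inequality holds because a unit vector $a=K^{1/2}b$ has $a^\top G\theta=b^\top X\theta$ and $\|b\|^2\le1/\lambda$.

Set $\gamma^2=\lambda\delta\beta/2$. Outside $\mathcal D$, fewer than $\beta n$ indices satisfy $|\langle x_i,\theta\rangle|<\gamma\|\theta\|$.

**Shrinking the output.** Let $\theta'$ be the projection of $\theta$ onto the ball of radius $t_0/\gamma$. Shrinking does not increase the loss of an example with nonpositive margin. An example with positive margin has loss at most $\varphi(0)\le1$ afterwards. If shrinking occurs and its margin was at least $\gamma\|\theta\|$, its new loss is at most $\varphi(t_0)\le\beta$. Therefore
$$\Phi(X\theta')\le\Phi(X\theta)+2\beta+\mathbf 1_{\mathcal D}.$$

**Transfer.** With $U$ from Lemma 5, we also have $\Phi(X\theta')\le\Xi:=1+(t_0/\gamma)\|XU\|_F$. The variable $\Xi$ is integrable, and its law depends on neither $d$ nor the algorithm. Choose $C_0$ with $\mathbb E(\Xi-C_0)_+\le\beta/2$. Then
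$$\Phi(X\theta')\le\min\{\Phi(X\theta),C_0\}+(\Xi-C_0)_++2\beta+\mathbf 1_{\mathcal D}.$$
By hypothesis and Lemma 5, the first term has expectation at most $\ell+\beta/2$ for large $d$. Hence $\mathbb E\Phi(X\theta')\le\ell+\varepsilon$.

Write $\mathbb E[X\theta']=K\alpha$. Jensen's inequality gives $\Phi(K\alpha)\le\ell+\varepsilon$. The vector $\theta'$ depends only on the seed and the original $Q$ answers, so Lemma 2 gives
$$\mathcal A(\ell+\varepsilon)^2\le\|\alpha\|_1^2\le\frac{Q\,t_0^2}{\lambda\gamma^2}=\frac{2t_0^2}{\delta\beta}\cdot\frac Q{\lambda^2}.$$
The constants $t_0$, $\delta$ and $\beta$ depend only on $\varepsilon$ and $\varphi$. ∎
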